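\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\xb}{\bar{x}}

\title{When do rational customers abandon an $M/G/1$ queue?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical customers with a linear waiting cost arrive at an $M/G/1$ queue. They see its length but not the age of the service in progress, and they may leave while waiting. It has been held that nobody leaves when the service time $X$ has an increasing failure rate (IFR). We show that this is false, and that only a narrow family of service distributions can exclude abandonments. If an equilibrium without abandonments exists for every reward at all small arrival rates, then $1\le\mu^n\E[X^n]/n!\le n^{1+o(1)}$ for some $\mu>0$. The exponential and Erlang-2 distributions attain the two bounds. Every bounded service time, even a constant one, forces abandonments for suitable rewards at every sufficiently small arrival rate. A gamma service time avoids them for all parameters if and only if its shape lies in $[1,2]$. When the arrivals range over renewal processes with unbounded interarrival times, the exact condition is that $e^{\mu t}\E[(X-t)^+]$ be concave for some $\mu>0$. Finally, with Poisson arrivals and load at least one, IFR does guarantee an equilibrium without abandonments.
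\end{abstract}

\section{Introduction}

Whether a customer who has chosen to join a queue may later choose to leave it is a basic question in the economic analysis of queues. When the answer is negative, a model needs to describe only one decision per customer, and most models are built in this way. The classical example is the observable $M/M/1$ queue of Naor~\cite{Naor}. There the prospects of a waiting customer can only improve, so the option to abandon is worthless. Rational abandonments were obtained later by adding a feature that makes waiting deteriorate. Hassin and Haviv~\cite{HH} let the reward expire, and Haviv and Ritov~\cite{HR} made the waiting cost convex. Mandelbaum and Shimkin~\cite{MS} allowed for customers who, unknown to them, will never be served. In the model of Cripps and Thomas~\cite{CT} the server may be faulty, and customers learn about it from the queue.

With general service times, the queue length carries information about the service in progress. Altman and Hassin~\cite{AH} and Kerner~\cite{K11} studied the resulting joining game, with abandonments excluded by assumption. Sherzer and Kerner~\cite{SK} removed this assumption, and we work in their model. They analyse service times with increasing mean residual life, for which a long service is bad news. They set aside service times with increasing failure rate (IFR), on the ground that a customer who has joined would then never leave.

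This view is in line with a report of Kerner~\cite{K09}, which makes three statements about the stationary $M/G/1$ queue with IFR service. They are that the queue length is IFR, that the residual service time given the queue length is IFR, and that this residual time decreases stochastically in the queue length. The residual time is a mixture over the unknown age of the service. Mixtures of IFR distributions need not be IFR, as Gurland and Sethuraman~\cite{GS} emphasized; see Misra and Naqvi~\cite{MN} for sufficient conditions on residual lives at a random age. In a queue, however, the mixing distribution is not arbitrary. It is generated by the service distribution itself and by the customers' decisions.

In this study we ask for which service distributions it is legitimate to ignore abandonments. We call an equilibrium in which nobody abandons a \emph{staying equilibrium}. Our main result, Theorem~\ref{thm:main}, is that if a staying equilibrium exists for every reward at all small Poisson arrival rates, then there is a $\mu\in(0,\infty)$ such that
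\begin{equation}\label{eq:moments}
1\le \frac{\mu^n\,\E[X^n]}{n!}\le n^{1+o(1)}\qquad(n\to\infty).
\end{equation}
Nothing is assumed about the service time $X$ except that it is positive and has a finite mean. The middle term equals $1$ for the exponential distribution and $n+1$ for the Erlang distribution with two phases, and both always admit a staying equilibrium. On the other hand, constant, uniform, Erlang-3 and non-exponential Weibull service times all violate~\eqref{eq:moments}. Thus regular service can cause rational abandonments, just as variable service can. The same argument disproves the three IFR statements of~\cite{K09}.

The mechanism is easiest to see for constant service times. In light traffic, a long queue may have formed during a single crowded service, or during two or more. In the first case the current service is probably very near its end, and in the other cases it is less so. A newcomer cannot tell which case occurred, and every moment without a completion shifts his belief towards the worse ones. For a general distribution we describe the successive crowded services by a renewal process. Staying equilibria force its renewal density to be nondecreasing, and this rules out gamma-like behaviour of shape larger than two.

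Two further results complete the picture. Theorem~\ref{thm:renewal} shows that a staying equilibrium exists for every reward and every renewal arrival process with unbounded interarrival times if and only if $e^{\mu t}\E[(X-t)^+]$ is concave for some $\mu>0$. Theorem~\ref{thm:ifr} shows that, with Poisson arrivals, IFR does guarantee a staying equilibrium when the load is at least one. So in the $M/G/1$ queue with IFR service, abandonments can be forced only when the server has spare capacity.

Section~\ref{sec:model} sets up the game. Section~\ref{sec:results} contains the results, their proofs and two numerical examples. Section~\ref{sec:concl} concludes and lists what remains open.

\section{Model formulation}\label{sec:model}

\subsection{Model description}

Customers arrive according to a Poisson process of rate $\lambda$ and are served by one server in order of arrival. Service times are independent copies of a positive random variable $X$ with distribution function $F$ and finite mean $\xb$. No density is assumed. We write $\Fb=1-F$ and $\rho=\lambda\xb$. A customer receives a reward $V>0$ on entering service and pays a constant cost per unit of time spent waiting. We take this cost to be $1$, so that $V$ is the reward to cost ratio.

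An arrival sees the number of customers in the system and nothing about the past. He may balk or join. After joining he may leave at any time, on the basis of the time that has elapsed and the completions and abandonments ahead of him.

Let
\[
\Psi(t)=\E[(X-t)^+]=\int_t^\infty\Fb(x)\,dx,\qquad m(t)=\frac{\Psi(t)}{\Fb(t)},\qquad m^*=\sup_{t:\Fb(t)>0}m(t).
\]
Thus $m$ is the mean residual life and $m^*\ge\xb$. A positive random variable $R$ is IFR if $\Pp(R>t)$ is log-concave. It is NBUE (new better than used in expectation) if $\E[R]<\infty$ and $\E[(R-s)^+]\le\E[R]\,\Pp(R>s)$ for all $s\ge0$. The last inequality is equivalent to
\begin{equation}\label{eq:nbue}
\E[R\wedge s]\ge\E[R]\,\Pp(R\le s).
\end{equation}
IFR implies nonincreasing mean residual life, which implies NBUE.

In Section~\ref{sec:renewal} and in the second numerical example we allow \emph{renewal arrivals}. By this we always mean positive i.i.d.\ interarrival times with a finite mean and unbounded support. If a completion coincides with another event, the completion comes first.

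\subsection{Utility function}

Suppose that a customer finds $n\ge1$ others in the system and that none of them will abandon. Let $R_n$ be the residual time of the current service, and put
\[
w_n=V-(n-1)\xb .
\]
Consider the plan of leaving after $s$ time units if the current service has not ended, and otherwise staying until served. Its expected utility is
\begin{equation}\label{eq:utility}
U_n(s)=w_n\Pp(R_n\le s)-\E[R_n\wedge s],\qquad 0\le s\le\infty .
\end{equation}
Balking gives $U_n(0)=0$, and joining for good gives $U_n(\infty)=w_n-\E[R_n]$.

\subsection{Strategy profile}

An \emph{equilibrium} is a possibly randomized strategy which is a best response when all other customers use it. The belief of an arrival is the steady-state distribution at arrival epochs, conditioned on the number that he finds. Best responses are required for every number that is found with positive probability.

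In a \emph{staying profile}, a customer who finds $n$ others joins with probability $p_n$, where $p_0=1$, and nobody abandons. Joining for good is a loss under every belief when $w_n<0$, so we require $p_n=0$ in that case. The queue is then bounded, and arrivals to an empty system are regeneration points. A \emph{staying equilibrium} is a staying profile that is an equilibrium, where a deviating customer is free to abandon.

We say that an arrival rate $\lambda$ \emph{forces abandonments} if there is a nonempty open interval of rewards for which no staying equilibrium exists. For these rewards, abandonments have positive probability in every equilibrium.

\section{Results}\label{sec:results}

\subsection{The residual service time seen on arrival}

Fix $n\ge1$ and a staying profile with $p_0=\dots=p_{n-1}=1$ and $\lambda p_n=\ell\in[0,\lambda]$. Let $\pi_j$ be the steady-state probability of $j$ customers. Write the joint density of $j$ customers and service age $a$ as $g_j(a)\Fb(a)$. With $g_0=0$, the supplementary variable equations are
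\begin{equation}\label{eq:ode}
\begin{gathered}
g_n'=-\ell g_n+\lambda g_{n-1},\qquad g_n(0)=\ell\pi_n+\lambda\pi_0 1_{\{n=1\}},\\
\pi_n=\int_0^\infty g_n(a)\Fb(a)\,da .
\end{gathered}
\end{equation}
The same equations hold at the levels $1\le j<n$, with $\lambda$ in place of $\ell$. Here $g_j(0)$ is the rate at which services begin with $j$ customers present, and its value follows from level crossing. See Kerner~\cite{K08} and Oz, Adan and Haviv~\cite{OAH} for equivalent recursions.

The functions $g_j$ are smooth and bounded. They decay exponentially, except for $g_n$ when $\ell=0$. Since $\int\ell e^{-\ell a}\Fb(a)\,da<1$, the equations determine $g_n/\pi_0$ without reference to $p_{n+1},p_{n+2},\dots$. Poisson arrivals see time averages, so
\begin{equation}\label{eq:res}
\pi_n\Pp(R_n>t)=\int_0^\infty g_n(a)\Fb(a+t)\,da,\qquad \pi_n\E[R_n]=\int_0^\infty g_n(a)\Psi(a)\,da .
\end{equation}
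We write $r_n(\ell)=\E[R_n]$, $r_n=r_n(\lambda)$ and $r_0=\xb$. We also put $c_n=\E[X^n]/n!$. If $m^*<\infty$, then $\Psi'\le-\Psi/m^*$ almost everywhere, so $X$ has an exponential moment.

Part (c) of the next lemma is a form of a known formula; see Fakinos~\cite{Fak}.

\begin{lem}\label{lem:basic}
{\rm(a)} The limit $h_n(\ell)=\lim_{s\downarrow0}\Pp(R_n\le s)/s$ equals $\E[g_n(X)]/\pi_n$, and
\begin{equation}\label{eq:identity}
h_n(\ell)\,r_{n-1}=1+\ell\,(r_n(\ell)-\xb),
\end{equation}
where the last term is zero when $\ell=0$.

If $m^*<\infty$, then the following also hold.

{\rm(b)} For $n\ge2$ we have $|r_n(\ell)-r_n|\le2\lambda(m^*)^2$.

{\rm(c)} Let $\rho<1$, let $N$ be the stationary number in the ordinary $M/G/1$ queue in which everybody joins, and let $\tau_n=\Pp(N\ge n)$. Then
\begin{equation}\label{eq:tails}
\frac{\tau_{n+1}}{\tau_n}=\frac{\lambda r_n}{1-\rho+\lambda r_n},\qquad n\ge0 .
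\end{equation}

{\rm(d)} For fixed $n\ge0$, $r_n\to c_{n+1}/c_n$ as $\lambda\to0$.
\end{lem}

\begin{proof}
(a) By~\eqref{eq:res}, $\pi_n\Pp(R_n\le s)=\E\int_{(X-s)^+}^Xg_n(a)\,da$, and dominated convergence gives the limit. The quantity $\E[g_n(X)]$ is the rate of departures from level $n$, so it equals $\lambda\pi_{n-1}$. Multiplying the differential equation in~\eqref{eq:ode} by $\Psi$ and integrating by parts gives
\begin{equation}\label{eq:tele}
\pi_n-\ell\pi_n\xb=\lambda\pi_{n-1}r_{n-1}-\ell\pi_nr_n(\ell).
\end{equation}
For $n=1$ the term $\lambda\pi_0r_0$ comes from $g_1(0)$. Dividing by $\pi_n$ gives~\eqref{eq:identity}.

(b) Normalize so that $\pi_0=1$. Then $g_{n-1}$ does not depend on $\ell$, and
\begin{equation}\label{eq:solved}
g_n(a)=\ell\pi_ne^{-\ell a}+k_\ell(a),\qquad k_\ell(a)=\lambda\int_0^ag_{n-1}(y)e^{-\ell(a-y)}\,dy .
\end{equation}
The first term carries at most a fraction $\ell\xb\le\lambda m^*$ of the mass of $g_n\Fb$. Next, $k_\ell\le k_0$, and
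\[
\int_0^\infty(1-e^{-\ell t})\Fb(y+t)\,dt\le\ell\int_y^\infty\Psi(x)\,dx\le\lambda m^*\Psi(y).
\]
Hence $\int(k_0-k_\ell)\Fb\le\lambda m^*\int k_0\Fb$. So the age distributions at the joining rates $\ell$ and $0$ both contain the distribution proportional to $k_\ell\Fb$ with weight at least $1-\lambda m^*$. The mean residual time is the average of $m\in[0,m^*]$ over the age. Therefore $|r_n(\ell)-r_n(0)|\le\lambda(m^*)^2$. Apply this to both $\ell$ and $\lambda$.

(c) In the ordinary queue,~\eqref{eq:tele} holds at every level with $\ell=\lambda$. Summing over the levels above $n$ and using $r_j\le m^*$ gives $(1-\rho)\tau_{n+1}=\lambda\pi_nr_n$. Substitute $\pi_n=\tau_n-\tau_{n+1}$.

(d) The case $n=0$ is trivial. Let $\pi_0=1$ and $\rho\le1/2$. We claim that $\lambda^{-n}g_n(a)\to a^{n-1}/(n-1)!$, with a bound of the form $C_n(1+a)^{n-1}$. For $n=1$ this follows from $g_1(a)=\lambda(1+\pi_1)e^{-\lambda a}$ and $\pi_1\le\rho(1+\pi_1)$. If it holds for $n-1$, then~\eqref{eq:solved} gives $(1-\rho)\pi_n\le\int k_\lambda\Fb=O(\lambda^n)$. So the first term in~\eqref{eq:solved} is $O(\lambda^{n+1})$, and the claim holds for $n$. By dominated convergence, $\lambda^{-n}\int g_n\Fb\to c_n$ and $\lambda^{-n}\int g_n\Psi\to c_{n+1}$.
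\end{proof}

\subsection{What a staying equilibrium requires}

Consider a staying equilibrium with $p_0=\dots=p_{n-1}=1$ and $\lambda p_n=\ell$. By~\eqref{eq:utility}, $U_n(s)=s\,(w_nh_n(\ell)-1)+o(s)$ as $s\downarrow0$. If customers who find $n$ sometimes join, joining for good cannot be a loss. If they sometimes balk, neither joining for good nor a short trial can be a gain. Thus
\begin{equation}\label{eq:br}
\begin{aligned}
\ell>0&\ \Longrightarrow\ r_n(\ell)\le w_n,\\
\ell<\lambda&\ \Longrightarrow\ r_n(\ell)\ge w_n\ \text{ and }\ w_nh_n(\ell)\le1 .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:br}
Let $n\ge1$ and $r_0,\dots,r_{n-1}\le\xb$. Suppose that a staying equilibrium exists for a reward $V>n\xb$.

{\rm(a)} In this equilibrium $p_1=\dots=p_n=1$, and $r_n\le w_n$.

{\rm(b)} If $m^*<\infty$ and $w_{n+1}>r_n$, then $r_{n+1}\le w_{n+1}+2\lambda(m^*)^2$.
\end{lem}

\begin{proof}
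(a) Suppose that $j\le n$ is the first index with $\ell=\lambda p_j<\lambda$. By~\eqref{eq:br}, $r_j(\ell)\ge w_j>\xb$. Then~\eqref{eq:identity} gives $h_j(\ell)\ge1/r_{j-1}\ge1/\xb$. Hence $w_jh_j(\ell)>1$, which contradicts~\eqref{eq:br}. So $p_1=\dots=p_n=1$, and $r_n\le w_n$ follows from~\eqref{eq:br}.

(b) Let $\ell=\lambda p_{n+1}$. By~\eqref{eq:identity}, $w_{n+1}h_{n+1}(0)=w_{n+1}/r_n>1$, so $\ell>0$. Hence $r_{n+1}(\ell)\le w_{n+1}$, and Lemma~\ref{lem:basic}(b) applies.
\end{proof}

\begin{prop}\label{prop:almost}
If $\lambda$ does not force abandonments, then $m^*\le2\xb$ and
\begin{equation}\label{eq:star}
r_{n+1}\le r_n+8\lambda\xb^2\qquad\text{for all }n\ge0 .
\end{equation}
\end{prop}

\begin{proof}
Staying equilibria exist for a dense set of rewards, and we take all limits within this set. If $r_0,\dots,r_{n-1}\le\xb$, then letting $V\downarrow n\xb$ in Lemma~\ref{lem:br}(a) gives $r_n\le\xb$. By induction $r_n\le\xb$ for all $n$. In particular~\eqref{eq:star} holds for $n=0$.

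If $V>2\xb$, a customer who finds two others joins. When the current service ends, he is first in line and sees a new service begin. By leaving if that service lasts more than $t$, he gains $\Fb(t)(m(t)-V)$. Hence $m^*\le V$, and letting $V\downarrow2\xb$ gives $m^*\le2\xb$. For $n\ge1$, we obtain~\eqref{eq:star} by letting $V\downarrow n\xb+r_n$ in Lemma~\ref{lem:br}(b).
\end{proof}

Condition~\eqref{eq:star} involves only the ordinary $M/G/1$ queue. Its strength lies in being uniform in $n$, which allows us to let $n$ grow as $\lambda$ decreases.

\subsection{A renewal process in light traffic}

In this subsection $m^*<\infty$. Let
\[
M(s)=\E[e^{sX}]=\sum_{n\ge0}c_ns^n,\qquad B(s)=\frac{M(s)-1}{s}\qquad(s>0).
\]
Suppose that $\rho<1$ and that $\gamma>0$ satisfies $\lambda B(\gamma)=1$. Then $M(\gamma)=1+\gamma/\lambda$, and the Pollaczek--Khinchine formula reads
\begin{equation}\label{eq:pk}
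\E[z^N]=\frac{(1-\rho)M(s)}{1-\lambda B(s)},\qquad s=\lambda(z-1),\quad 1<z<M(\gamma).
\end{equation}

\begin{lem}\label{lem:limit}
Let $\lambda_j\to0$ be rates that satisfy~\eqref{eq:star}, and let $\lambda_jB(\gamma_j)=1$. Let $Z\ge0$ have mean $1$, and put $L(\theta)=\E[e^{\theta Z}]$. Suppose that for some $b_j\to\infty$,
\begin{equation}\label{eq:scaling}
\frac{\gamma_j^2b_j^2}{M(\gamma_j)}\to0,\qquad\frac{M(\gamma_je^{\theta/b_j})}{M(\gamma_j)}\to L(\theta)\quad\text{for all }\theta<0 .
\end{equation}
Then there is a random variable $Y\ge0$ such that
\begin{equation}\label{eq:Y}
\E[e^{\theta Y}]=\frac{\theta L(\theta)}{L(\theta)-1},\qquad\theta<0 .
\end{equation}
\end{lem}

\begin{proof}
We omit the index $j$ where possible. The $\gamma_j$ are bounded away from zero, so $\lambda/\gamma\to0$ and $M(\gamma)\to\infty$. Put $u_n=\tau_nM(\gamma)^{n-1}$, and let $\nu_j$ be the measure with mass $u_n$ at the point $n/b$, for $n\ge0$.

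\emph{Step 1: the limit of $\nu_j$.} Fix $\theta<0$ and let $z=M(\gamma)e^{\theta/b}$. Then $z\to\infty$, and
\[
s=\lambda(z-1)=\gamma e^{\theta/b}-\lambda(1-e^{\theta/b})=\gamma e^{(\theta+o(1))/b}.
\]
Since $M$ is monotone and $L$ is continuous,~\eqref{eq:scaling} gives $M(s)/M(\gamma)\to L(\theta)$. It follows that also $\lambda B(s)=B(s)/B(\gamma)\to L(\theta)$. By~\eqref{eq:pk},
\[
\int e^{\theta x}\,\nu_j(dx)=\frac1{M(\gamma)}\,\frac{z\,\E[z^N]-1}{z-1}\longrightarrow\frac{L(\theta)}{1-L(\theta)} .
\]
The limit is the transform of the renewal measure $\nu$ of $Z$, that is, the sum of the convolution powers of its law of orders $1,2,\dots$. This measure is locally finite and has infinite total mass. By the continuity theorem for Laplace transforms~\cite[XIII.1]{Feller}, $\nu_j\to\nu$ vaguely.

\emph{Step 2: the ratios of the $u_n$.} By~\eqref{eq:tails},
\[
\beta_n:=\frac{u_{n+1}}{u_n}=\frac{\lambda M(\gamma)\,r_n}{1-\rho+\lambda r_n}.
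\]
This is an increasing function of $r_n$ with Lipschitz constant $\lambda M(\gamma)/(1-\rho)$. So~\eqref{eq:star} and~\eqref{eq:scaling} give, for all $n\ge0$,
\begin{equation}\label{eq:beta}
\beta_{n+1}\le\beta_n+\varepsilon,\qquad\varepsilon=\frac{8\xb^2\lambda^2M(\gamma)}{1-\rho}\sim\frac{8\xb^2\gamma^2}{M(\gamma)}=o(b^{-2}).
\end{equation}

\emph{Step 3: monotonicity of $\nu$.} Let $I=(x,y]$ be a bounded real interval and let $d>0$. Assume that none of $x,y,x+d,y+d$ is an atom of $\nu$. We claim that $\nu(I+d)\ge\nu(I)$.

Suppose not, and put $D=\lfloor db\rfloor$. There is a $\kappa\in(0,1)$ such that $\nu_j(I+D/b)<\kappa\nu_j(I)$ for large $j$. Hence $u_{n+D}\le\kappa u_n$ for some $0\le n\le yb$. With $x_0=y+d$, some index $n_0\le x_0b$ therefore satisfies
\[
\beta_{n_0}\le\kappa^{1/D}\le1-2\delta/b,
\]
where $\delta>0$ does not depend on $j$. Fix any $x_1>x_0+1$. By~\eqref{eq:beta}, for large $j$ we have $\beta_n\le1-\delta/b$ whenever $x_0b\le n\le x_1b$. The first term $u_n$ with $n>(x_0+1)b$ is then at most $\nu_j([x_0,x_0+1])/\lfloor b\rfloor$, and the terms after it decay geometrically. Thus
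\[
\nu_j((x_0+1,x_1))\le\frac{b}{\delta\lfloor b\rfloor}\,\nu_j([x_0,x_0+1]).
\]
Letting $j\to\infty$ and then $x_1\to\infty$ shows that $\nu$ has finite total mass. This contradiction proves the claim.

\emph{Step 4.} Take $y=x+d$ in the claim and use right continuity. We find that the nondecreasing function $x\mapsto\nu((-\infty,x])$ is midpoint convex on $\mathbb R$, hence convex. So $\nu$ has a nondecreasing right-continuous density $v$ that vanishes on $(-\infty,0)$. For $\theta<0$,
\[
\int e^{\theta x}\,dv(x)=-\theta\int e^{\theta x}v(x)\,dx=\frac{\theta L(\theta)}{L(\theta)-1}.
\]
The right side tends to $1/\E[Z]=1$ as $\theta\uparrow0$. Hence $v$ is the distribution function of the required $Y$.
\end{proof}

The next lemma is the reason why the boundary lies at two exponential phases.

\begin{lem}\label{lem:two}
Let $Z\ge0$ have mean $1$, let $L(\theta)=\E[e^{\theta Z}]$, and let $k>2$. Suppose that for some $\theta_*\in(0,\infty]$ the function $L$ is finite on $[0,\theta_*)$, that $L(\theta)\to\infty$ as $\theta\uparrow\theta_*$, and that $L^{-1/k}$ is Lipschitz on $[0,\theta_*)$. Then no $Y\ge0$ satisfies~\eqref{eq:Y}.
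\end{lem}

\begin{proof}
The only real zero of $L-1$ is a simple zero at the origin. So $H(\theta)=\theta L(\theta)/(L(\theta)-1)$ is real analytic on $(-\infty,\theta_*)$. The Laplace transform of a positive measure is singular at its abscissa of convergence~\cite[Ch.~II, Theorem~5b]{Widder}. Hence~\eqref{eq:Y} would imply $\E[e^{\theta Y}]=H(\theta)$ for all $\theta<\theta_*$.

If $Y=0$ almost surely, then $L(\theta)=1/(1-\theta)$ and $\theta_*=1$, so $L^{-1/k}$ is not Lipschitz. Otherwise, the function
\[
\Delta(\theta)=H(\theta)-\theta=\frac{\theta}{L(\theta)-1}
\]
satisfies $\Delta''\ge\E[Y^2]>0$ on $(0,\theta_*)$. If $\theta_*=\infty$ this is impossible, because $L(\theta)\ge e^\theta$ gives $\Delta(\theta)\to0$. If $\theta_*<\infty$, the Lipschitz condition gives $\Delta(\theta_*-\eta)=O(\eta^k)$ as $\eta\downarrow0$. Then
\[
\E[Y^2]\,\eta^2\le\Delta(\theta_*-3\eta)-2\Delta(\theta_*-2\eta)+\Delta(\theta_*-\eta)=O(\eta^k),
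\]
which is impossible because $k>2$.
\end{proof}

For an arbitrary $F$, the limit in~\eqref{eq:scaling} need not exist, and different subsequences may behave differently. We therefore select the arrival rates by a device similar to the P\'olya peaks of function theory.

\begin{prop}\label{prop:rigid}
Let $m^*<\infty$.

{\rm(a)} If~\eqref{eq:star} holds for all sufficiently small $\lambda$, then~\eqref{eq:moments} holds for some $\mu\in(0,\infty)$.

{\rm(b)} If $X$ is bounded, or is gamma with shape outside $[1,2]$, then~\eqref{eq:star} fails for all sufficiently small $\lambda$.
\end{prop}

\begin{proof}
(a) By Lemma~\ref{lem:basic}(d), the ratios $c_{n+1}/c_n$ are nonincreasing. Denote their limit by $1/\mu$, where $\mu\in(0,\infty]$. Then $\mu$ is the radius of convergence of $M$. If $\mu<\infty$, the sequence $c_n\mu^n$ is nondecreasing and starts at $1$. Whether or not $\mu$ is finite, $M(s)$ and $B(s)$ therefore tend to infinity as $s\uparrow\mu$.

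Let $b(s)=sM'(s)/M(s)$. This is the mean of the distribution $(c_ns^n/M(s))_{n\ge0}$, and it increases in $s$. Each of these probabilities tends to zero as $s\uparrow\mu$, so $b(s)\to\infty$. Fix $k>2$ and $s_0\in(0,\mu)$. We claim that
\[
Q(s)=M(s)/b(s)^k
\]
is bounded on $[s_0,\mu)$.

Suppose not. For each large integer $j$, choose $s_j\in(s_0,\mu)$ with $Q(s_j)\ge j^2$. Let $\gamma_j$ be the last point of $[s_0,s_j]$ at which $Q=j$. Then $\gamma_j\to\mu$, so $\lambda_j=1/B(\gamma_j)\to0$ and $b_j=b(\gamma_j)\to\infty$. Since $M(\gamma_j)\ge b_j^k$ and $M(\gamma_j)\ge e^{\gamma_j\xb}$,
\[
\frac{\gamma_j^2b_j^2}{M(\gamma_j)}\le\frac{(\log M(\gamma_j))^2}{\xb^2}\,M(\gamma_j)^{2/k-1}\to0 .
\]

Let $Z_j$ take the value $n/b_j$ with probability $c_n\gamma_j^n/M(\gamma_j)$. It has mean $1$ and moment generating function $L_j(\theta)=M(\gamma_je^{\theta/b_j})/M(\gamma_j)$. Put $\theta_j=b_j\log(s_j/\gamma_j)$. Because $Q\ge Q(\gamma_j)$ on $[\gamma_j,s_j]$,
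\[
\frac{L_j'(\theta)}{L_j(\theta)}=\frac{b(\gamma_je^{\theta/b_j})}{b_j}\le L_j(\theta)^{1/k},\qquad0\le\theta\le\theta_j .
\]
Because $b$ increases, $L_j(\theta_j)\ge Q(s_j)/Q(\gamma_j)\ge j$. So the functions $\phi_j(\theta)=L_j(\theta\wedge\theta_j)^{-1/k}$ are nonincreasing and $(1/k)$-Lipschitz on $[0,\infty)$, with $\phi_j(0)=1$ and $\phi_j(\theta_j)\to0$.

Pass to a subsequence along which $Z_j$ converges in distribution to some $Z$, and $\phi_j$ converges locally uniformly to some $\phi$. Let $\theta_*=\inf\{\theta:\phi(\theta)=0\}\in[k,\infty]$. If $0\le\theta<\theta_*$, then $\theta<\theta_j$ for large $j$, and so $L_j(\theta)\to\phi(\theta)^{-k}$. The same holds for slightly larger $\theta$, which gives uniform integrability. Hence $\E[Z]=1$ and $L(\theta)=\E[e^{\theta Z}]=\phi(\theta)^{-k}$ on $[0,\theta_*)$. Moreover $L(\theta)\to\infty$ as $\theta\uparrow\theta_*$; when $\theta_*=\infty$ this follows from $L(\theta)\ge e^\theta$. The hypotheses of Lemmas~\ref{lem:limit} and~\ref{lem:two} now hold together, which is a contradiction.

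Thus $Q$ is bounded, and for some $c>0$,
\[
-s\,\frac{d}{ds}M(s)^{-1/k}=\frac1k\,Q(s)^{-1/k}\ge c,\qquad s_0\le s<\mu .
\]
Integration gives $M(s)^{-1/k}\ge c\log(\mu/s)$. In particular $\mu<\infty$. For large $n$, the monotonicity of $c_i\mu^i$ yields
\[
(n/c)^k\ge M(\mu e^{-1/n})\ge c_n\mu^n\sum_{i\ge n}e^{-i/n}\ge c_n\mu^n\,n/e .
\]
So $1\le c_n\mu^n=O(n^{k-1})$ for every $k>2$, which is~\eqref{eq:moments}.

(b) Suppose that~\eqref{eq:star} holds along a sequence $\lambda_j\to0$. For a gamma distribution with shape less than $1$ we have $c_2/c_1>c_1/c_0$, which contradicts Lemma~\ref{lem:basic}(d). In the other cases, define $\gamma_j$ for large $j$ by $\lambda_jB(\gamma_j)=1$.

If $X$ is gamma with shape $k>2$ and rate $\mu$, take $b_j=k\mu/(\mu-\gamma_j)$. Then $b_j^2/M(\gamma_j)=O((\mu-\gamma_j)^{k-2})$, and~\eqref{eq:scaling} holds with $L(\theta)=(1-\theta/k)^{-k}$.

If $X$ is bounded, with essential supremum $x^*$, take $b_j=\gamma_jx^*$. Here $\gamma_j\to\infty$ and $M(\gamma_j)\ge e^{\gamma_j\xb}$. The distribution $e^{\gamma_jx}F(dx)/M(\gamma_j)$ concentrates at $x^*$, and $\gamma_j(e^{\theta/b_j}-1)\to\theta/x^*$. So~\eqref{eq:scaling} holds with $L(\theta)=e^\theta$.

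In both cases Lemmas~\ref{lem:limit} and~\ref{lem:two} give a contradiction.
\end{proof}

\subsection{Service distributions that force abandonments}

\begin{thm}\label{thm:main}
Let the arrivals be Poisson, and let $X>0$ have a finite mean.

{\rm(a)} Either~\eqref{eq:moments} holds for some $\mu\in(0,\infty)$, or there are arbitrarily small arrival rates that force abandonments. The second alternative holds, in particular, if $\E[e^{sX}]$ is finite for all $s>0$ or for no $s>0$.

{\rm(b)} If $X$ is bounded, or is gamma with shape outside $[1,2]$, then every sufficiently small arrival rate forces abandonments.

{\rm(c)} If $X$ is NBUE, and in particular if it is IFR, an equilibrium exists for all $\lambda$ and $V$. So for such $X$, whenever there is no staying equilibrium, there is an equilibrium with abandonments.
\end{thm}

\begin{proof}
If $m^*=\infty$, every rate forces abandonments by Proposition~\ref{prop:almost}. Otherwise every rate at which~\eqref{eq:star} fails does so, and (a) and (b) follow from Proposition~\ref{prop:rigid}. For the last sentence of (a), note that~\eqref{eq:moments} gives $M$ a finite positive radius of convergence. Part (c) is proved in Appendix~A.
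\end{proof}

The argument also has a consequence for the queue without strategic customers. It contradicts the IFR statements of~\cite{K09}, and has no bearing on the statements made there for decreasing failure rates.

\begin{cor}
Let $X$ be IFR, and either bounded or gamma with shape larger than $2$. For every sufficiently small $\lambda$, the ordinary $M/G/1$ queue has the following properties: the sequence $\Pp(N\ge n)$ is not log-concave, some $R_n$ is not IFR, and the $R_n$ are not stochastically decreasing in $n$.
\end{cor}

\begin{proof}
Here $r_n\le\xb$ for all $n$. By Proposition~\ref{prop:rigid}(b), some $n\ge1$ has $r_{n+1}>r_n+8\lambda\xb^2$. This gives the third property, and the first follows from~\eqref{eq:tails}. If $R_{n+1}$ were IFR, we would have $h_{n+1}(\lambda)r_{n+1}\le1$. Since $h_{n+1}(\lambda)r_n\ge1-\rho$ by~\eqref{eq:identity}, this would give $(1-\rho)r_{n+1}\le r_n$, and so $r_{n+1}\le r_n+\lambda\xb^2$.
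\end{proof}

\subsection{The exact condition for renewal arrivals}\label{sec:renewal}

We turn to the construction of staying equilibria. Given $V$, let $n=\lceil V/\xb\rceil$, so that $0<w_n\le\xb$. The \emph{threshold profile} with parameter $p\in[0,1]$ is the staying profile with $p_j=1$ for $j<n$, $p_n=p$, and $p_j=0$ for $j>n$.

\begin{lem}\label{lem:suff}
Consider renewal arrivals and an NBUE service time. Suppose that under every threshold profile, arrivals find $n$ customers with positive probability and $R_n$ is NBUE. Then some threshold profile is a staying equilibrium.
\end{lem}

\begin{proof}
We first show that $\E[R_n]$ is continuous in $p$. Given the history up to and including an arrival, the expected work in the system is at most $(n+1)\xb$. So the work is at most $2(n+1)\xb$ with conditional probability at least $1/2$. As interarrival times are unbounded, the number of arrivals in a regeneration cycle has a geometric tail, uniformly in $p$. Two systems with parameters $p$ and $p'$ can be coupled so that they agree during the first $K$ arrivals with probability at least $1-K|p-p'|$. By the regenerative ratio formula, the age distribution seen by those who find $n$ is continuous in $p$ in total variation. Its average of the bounded function $m$ is $\E[R_n]$.

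Hence we can choose $p=1$ with $\E[R_n]\le w_n$, or $p=0$ with $\E[R_n]\ge w_n$, or some $p$ with $\E[R_n]=w_n$. We check the best responses.

A customer with $j<n$ others ahead of him expects to wait at most $j\xb<V$ more, whatever he knows about the age. He therefore joins and stays. A customer who finds $n$ is in this situation after one completion, so he only has to choose $s$ in~\eqref{eq:utility}. By~\eqref{eq:nbue},
\[
U_n(s)\le(w_n-\E[R_n])\,\Pp(R_n\le s)\le\max\{U_n(0),U_n(\infty)\},
\]
so the chosen $p$ is optimal. The same bound, with $X$ in place of $R_n$, shows that having $n$ others ahead at the start of a service is worth $(w_n-\xb)^+=0$. A customer who finds more than $n$ must pass through this situation before being served, so balking is optimal for him.
\end{proof}

The necessity part of the next proof mixes the service distribution with an exponential one, an operation studied in~\cite{GS}. Here the exponential component is supplied by very old services.

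\begin{thm}\label{thm:renewal}
For a positive service time with a finite mean, the following are equivalent.

{\rm(i)} A staying equilibrium exists for every reward and every renewal arrival process whose interarrival times have a finite mean and unbounded support.

{\rm(ii)} For some $\mu>0$, the function $e^{\mu t}\,\E[(X-t)^+]$ is concave on $[0,\infty)$.
\end{thm}

\begin{proof}
Assume (ii). A nonnegative concave function on $[0,\infty)$ is nondecreasing. So $\Psi>0$ everywhere and $X$ is unbounded, and under a threshold profile arrivals find $n$ with positive probability. If the age has distribution $\alpha$, the residual time $R$ satisfies
\[
e^{\mu t}\,\E[(R-t)^+]=\int\frac{e^{\mu t}\Psi(a+t)}{\Fb(a)}\,\alpha(da).
\]
Each integrand is positive and concave in $t$. Whenever $\E[R]<\infty$, it follows that $\E[(R-t)^+]$ is log-concave, which means that $R$ has nonincreasing mean residual life. Taking $\alpha$ concentrated at $0$ shows that $X$ is NBUE. Then $\E[R]\le\xb$ for every $\alpha$, so every such $R$ is NBUE. Lemma~\ref{lem:suff} gives (i).

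Assume (i). Applying Proposition~\ref{prop:almost} and Theorem~\ref{thm:main} to Poisson arrivals, we see that $m^*<\infty$ and that $M(s)=\infty$ for some $s$. In particular $X$ is unbounded. Let $\alpha$ be an age distribution with finite support in $(0,\infty)$. We claim that its residual time $R$ is NBUE.

If not, then by~\eqref{eq:nbue} there are $s$ and $V$ with
\begin{equation}\label{eq:bad}
V-\E[R]<0<V\,\Pp(R\le s)-\E[R\wedge s].
\end{equation}
Let $G$ be the distribution proportional to $\alpha(da)/\Fb(a)$. Let an interarrival time be drawn from $G$ with probability $\epsilon$, and otherwise be $\epsilon^{-2}$ plus a unit exponential variable. Under any staying profile there are at most $V/\xb+2$ customers present. So, given the history up to an arrival, the next arrival finds the server busy with probability at most $\epsilon+(V/\xb+2)m^*\epsilon^2$.

Consider a cycle that begins with an arrival to the empty system. The next arrival finds one customer, with age in $da$, with probability $\epsilon\Fb(a)G(da)$, up to a measure of mass $O(\epsilon^2)$. The expected number of further arrivals in the cycle is $O(\epsilon^2)$. As $\epsilon\to0$, the age distribution seen by those who find one customer therefore tends to $\alpha$ in total variation, uniformly over staying profiles. The two utilities in~\eqref{eq:bad} are averages of bounded functions of the age. So for small $\epsilon$, every staying profile has $U_1(\infty)<0<U_1(s)$. This contradicts (i) and proves the claim.

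Now let $a,a',c,c'>0$ and $\Phi(t)=c\Psi(a+t)+c'\Psi(a'+t)$. Up to a constant factor, $\Phi(t)=\E[(R-t)^+]$ for an age distribution on $\{a,a'\}$. The claim says that the right derivative of $\log\Phi$ is largest at $t=0$. Applying this to $a+t_0$ and $a'+t_0$, for every $t_0\ge0$, shows that $\log\Phi$ is concave.

Taking $a=a'$, we see that $1/m$ is nondecreasing on $(0,\infty)$. Its limit $\mu>0$ is finite, since otherwise $\Psi$ would decay faster than every exponential and $M$ would be finite everywhere. Hence $\Psi(a'+t)/\Psi(a')\to e^{-\mu t}$ as $a'\to\infty$. Put $c'=1/\Psi(a')$, and let $a'\to\infty$ and $a\downarrow0$. It follows that $\log(c\Psi(t)+e^{-\mu t})$ is concave, and hence so is
\[
c^{-1}\log\bigl(1+c\,e^{\mu t}\Psi(t)\bigr).
\]
Letting $c\downarrow0$ gives (ii).
\end{proof}

\begin{cor}
The $M/G/1$ queue with gamma service times has a staying equilibrium for all $\lambda$ and $V$ if and only if the shape lies in $[1,2]$. In particular, the exponent $1$ in~\eqref{eq:moments} cannot be lowered.
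\end{cor}

\begin{proof}
For shape $k$ and rate $\mu$, the function $e^{\mu t}\Psi(t)$ is a constant multiple of $\int_0^\infty y(t+y)^{k-1}e^{-\mu y}\,dy$. This is concave when $1\le k\le2$, so Theorem~\ref{thm:renewal} applies. The other shapes are excluded by Theorem~\ref{thm:main}(b). For $k=2$ we have $\mu^nc_n=n+1$.
\end{proof}

\subsection{IFR service at high load}

\begin{thm}\label{thm:ifr}
If the arrivals are Poisson, $X$ is IFR and $\rho\ge1$, then a staying equilibrium exists for every reward.
\end{thm}

\begin{proof}
Fix a threshold profile and let $\ell=\lambda p$. By Lemma~\ref{lem:suff}, it suffices to show that $R_n$ is IFR. Let $\alpha_j$ be the probability of at least $j$ arrivals during a service, and put
\[
\kappa=\frac{\lambda(1-\alpha_1)}{\alpha_1}=\frac{\E[e^{-\lambda X}]}{\int_0^\infty e^{-\lambda a}\Fb(a)\,da}.
\]

\emph{Step 1: $g_{n-1}'\le\kappa g_{n-1}$.} For $j\ge1$, the ratio $\alpha_{j+1}/\alpha_j$ is the mean of the nonincreasing function
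\[
x\mapsto\int_0^\infty\lambda e^{-\lambda t}\,\frac{\Fb(x+t)}{\Fb(x)}\,dt
\]
under the density proportional to $x^{j-1}e^{-\lambda x}\Fb(x)$. These densities increase with $j$ in the likelihood ratio order, so the ratios are nonincreasing. Therefore
\[
1\le\rho=\sum_{j\ge1}\alpha_j\le\frac{\alpha_1^2}{\alpha_1-\alpha_2},
\]
which gives $\alpha_2\ge\alpha_1(1-\alpha_1)$.

Put $q_j=g_j(0)$, and consider the numbers present at successive service starts. Let $2\le j\le n-1$. This sequence drops below $j$ only from $j$, after a service with no arrival. It moves from $j-1$ to $j$ or above whenever two arrivals occur during the service. Balancing the crossings gives $q_j(1-\alpha_1)\ge q_{j-1}\alpha_2$, and so $q_j\ge\alpha_1q_{j-1}$. For $j\le n-1$ we have
\[
g_j(a)=\sum_{i=0}^{j-1}q_{j-i}\,e^{-\lambda a}\frac{(\lambda a)^i}{i!}.
\]
If $n\ge2$, a termwise comparison gives $g_{n-2}\le g_{n-1}/\alpha_1$, and so $g_{n-1}'=\lambda(g_{n-2}-g_{n-1})\le\kappa g_{n-1}$. If $n=1$, both sides vanish.

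\emph{Step 2: $h_n(\ell)\ge\kappa$.} Since $X$ is IFR, the signed measure $F(da)-\kappa\Fb(a)\,da$ is first nonpositive and then nonnegative. The integral of $e^{-\lambda a}$ against it is zero. By~\eqref{eq:ode}, $e^{\lambda a}g_n(a)$ is nondecreasing, so the integral of $g_n$ is nonnegative. That is, $\E[g_n(X)]\ge\kappa\pi_n$.

\emph{Step 3: the failure rate of $R_n$.} Let $P(t)=\pi_n\Pp(R_n>t)$. By~\eqref{eq:res}, $P$ is absolutely continuous, and a version of $-P'$ is
\[
y(t)=g_n(0)\Fb(t)+\int_0^\infty g_n'(a)\Fb(a+t)\,da .
\]
Note that $y(0)/P(0)=h_n(\ell)$. Fix $c\ge\kappa$ and put $d=g_n'-cg_n$. By~\eqref{eq:ode} and Step~1,
\[
d'+\ell d=\lambda(g_{n-1}'-cg_{n-1})\le0 ,
\]
so $e^{\ell a}d(a)$ is nonincreasing. Let $\omega$ be the signed measure with density $d$ and an additional mass $g_n(0)$ at the origin. For some $a_0\in[0,\infty]$, it is nonnegative up to $a_0$ and nonpositive beyond $a_0$. Also,
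\[
y(t)-cP(t)=\int\Fb(a+t)\,\omega(da).
\]

Suppose that $y(t)\ge cP(t)$, and let $t'>t$. We claim that $y(t')\ge cP(t')$. This is clear if $a_0=\infty$. Otherwise put $\chi(a)=\Fb(a+t')/\Fb(a+t)$, with $0/0=0$. This function is nonincreasing because $X$ is IFR. Hence
\[
y(t')-cP(t')=\int\chi(a)\Fb(a+t)\,\omega(da)\ge\chi(a_0)\bigl(y(t)-cP(t)\bigr)\ge0 .
\]
By Step~2 we may apply the claim with $t=0$ and $c=\kappa$. This shows that $y/P\ge\kappa$ wherever $P>0$. We may then apply it at any such $t$ with $c=y(t)/P(t)$. Thus the failure rate $y/P$ is nondecreasing.
\end{proof}

\subsection{Numerical results}

In both examples every service takes exactly one unit of time, so $\xb=m^*=1$.

First let the arrivals be Poisson with $\lambda=0.001$. The classical $M/D/1$ formula
\[
\tau_n=(1-\lambda)\sum_{k\ge1}e^{-k\lambda}\frac{(k\lambda)^{n+k-1}}{(n+k-1)!},\qquad n\ge1,
\]
together with~\eqref{eq:tails}, gives $r_{13}\approx0.10729$ and $r_{14}\approx0.11043$. By Lemma~\ref{lem:br}(b), there is no staying equilibrium when $r_{13}<V-13<r_{14}-0.002$. This is the case, for instance, for $V=13.108$. The customers concerned are those who find $14$ others, which at this load is an extremely rare event.

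With renewal arrivals the effect need not be rare. Let an interarrival time equal $0.1$ or $0.9$ with probability $0.15$ each, and otherwise equal $2$ plus an exponential variable. Let $V=0.3$. Under a staying profile at most two customers are present, so a long interarrival time ends the cycle. A cycle contains a second arrival with probability $0.3$, and on average at most $0.3^2/0.7$ later ones. Thus at least $21\%$ of all customers find exactly one other. At least $70\%$ of these are second in their cycle, and they face a residual time of $0.9$ or $0.1$ with equal probabilities. Consequently
\[
\begin{aligned}
U_1(\infty)&\le0.7\,(0.3-0.5)+0.3\cdot0.3<0,\\
U_1(0.1)&\ge0.7\,(0.15-0.1)-0.3\cdot0.1>0 .
\end{aligned}
\]
Under every staying profile, more than a fifth of the customers would rather join with a plan to abandon.

\section{Conclusions}\label{sec:concl}

A customer who joins an observable queue does not know how long the current service has lasted. We have shown that this uncertainty alone can make abandonment rational, even when service times are constant. Under Poisson arrivals, a service distribution that admits a staying equilibrium for all parameters must have moments between those of an exponential and an Erlang-2 distribution, up to a factor $n^{o(1)}$. Under renewal arrivals, the concavity of $e^{\mu t}\E[(X-t)^+]$ is the exact condition. For other distributions, excluding abandonments is a real restriction on the customers at some parameter values.

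The results have three limitations.
\begin{enumerate}
\item For Poisson arrivals we have a necessary condition,~\eqref{eq:moments}, and a sufficient one, Theorem~\ref{thm:renewal}(ii). They meet at the Erlang-2 distribution, but we have not described all the distributions that always admit a staying equilibrium under Poisson arrivals.
\item Theorem~\ref{thm:main} shows that abandonments occur, not that they are frequent. For IFR service its proof uses light traffic, rare queue lengths and possibly narrow ranges of rewards. We do not claim that the load $1$ in Theorem~\ref{thm:ifr} is the smallest possible.
\item The customers are identical. When rewards differ, the joining rate falls gradually with the queue length, and the boundary between the two kinds of service distributions may move.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AH} E. Altman and R. Hassin. Non-threshold equilibrium for customers joining an $M/G/1$ queue. In \emph{Proceedings of the 10th International Symposium on Dynamic Games and Applications}, 2002.
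\bibitem{CT} M. W. Cripps and C. D. Thomas. Strategic experimentation in queues. \emph{Theoretical Economics}, 14:647--708, 2019.
\bibitem{Fak} D. Fakinos. The expected remaining service time in a single server queue. \emph{Operations Research}, 30:1014--1018, 1982.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.
\bibitem{Gl} I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.
\bibitem{GS} J. Gurland and J. Sethuraman. Reversal of increasing failure rates when pooling failure data. \emph{Technometrics}, 36:416--418, 1994.
\bibitem{HH} R. Hassin and M. Haviv. Equilibrium strategies for queues with impatient customers. \emph{Operations Research Letters}, 17:41--45, 1995.
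\bibitem{HR} M. Haviv and Y. Ritov. Homogeneous customers renege from invisible queues at random times under deteriorating waiting conditions. \emph{Queueing Systems}, 38:495--508, 2001.
\bibitem{K08} Y. Kerner. The conditional distribution of the residual service time in the $M_n/G/1$ queue. \emph{Stochastic Models}, 24:364--375, 2008.
\bibitem{K09} Y. Kerner. Some invariance properties of monotone failure rate in the $M/G/1$ queue. Eurandom Report 2009-018, 2009.
\bibitem{K11} Y. Kerner. Equilibrium joining probabilities for an $M/G/1$ queue. \emph{Games and Economic Behavior}, 71:521--526, 2011.
\bibitem{MS} A. Mandelbaum and N. Shimkin. A model for rational abandonments from invisible queues. \emph{Queueing Systems}, 36:141--173, 2000.
\bibitem{MN} N. Misra and S. Naqvi. Some unified results on stochastic properties of residual lifetimes at random times. \emph{Brazilian Journal of Probability and Statistics}, 32:422--436, 2018.
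\bibitem{Naor} P. Naor. The regulation of queue size by levying tolls. \emph{Econometrica}, 37:15--24, 1969.
\bibitem{OAH} B. Oz, I. Adan and M. Haviv. A rate balance principle and its application to queueing models. arXiv:1510.02779.
\bibitem{SK} E. Sherzer and Y. Kerner. Customers' abandonment strategy in an $M/G/1$ queue. arXiv:1708.05958, 2017.
\bibitem{Widder} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}(c)}

Let $X$ be NBUE and let $n=\lceil V/\xb\rceil$. For a probability measure $\sigma$ on $[0,\infty]$, consider the following profile. Customers who find fewer than $n$ others join and stay, and those who find more than $n$ balk. A customer who finds exactly $n$ draws $s$ from $\sigma$ and follows the plan in~\eqref{eq:utility}, where $s=0$ means balking. Nobody ahead of him abandons. Denote his residual time by $R^\sigma$ and his utility by $U(s,\sigma)$. We give the set of measures $\sigma$ the weak topology, in which it is compact and convex.

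We first show that $U$ is jointly continuous. Consider a service that begins with $j\le n$ customers present and has not ended by age $a>0$. The distribution of the number present at age $a$ is continuous in $\sigma$. To see this, couple the patience times so that they converge almost surely. The epochs at which the number changes then converge, and almost surely none of the limiting epochs equals $a$.

It follows that the numbers present at service starts form a Markov chain on $\{1,\dots,n\}$ whose transition probabilities are continuous in $\sigma$. State $1$ is accessible from every state, so the stationary distribution is unique and continuous in $\sigma$. The age density given $n$ customers is proportional to $\Fb(a)$ times the stationary mixture of the probabilities of having $n$ present at age $a$. By dominated convergence it is continuous in $\sigma$ in $L^1$. Given the age, the utility of any $s$ lies in $[-\xb,w_n]$, so $U(s,\cdot)$ is continuous uniformly in $s$. Finally, $R^\sigma$ is integrable and has no atoms, so $U(\cdot,\sigma)$ is continuous on $[0,\infty]$.

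Assign to $\sigma$ the set of probability measures concentrated on the maximizers of $U(\cdot,\sigma)$. This correspondence has nonempty convex values and a closed graph. By Glicksberg's theorem~\cite{Gl}, it has a fixed point $\sigma$.

As in Lemma~\ref{lem:suff}, a customer with fewer than $n$ others ahead prefers to stay under every belief. Hence the profile of $\sigma$ is optimal for all those who find at most $n$. It remains to consider a customer who finds $n+1$ and joins. Unless he gives up earlier, one of two events occurs.

The current service may end while his predecessor is still present. He then has $n$ others ahead at the start of a service, which is worth $0$ by~\eqref{eq:nbue}.

Alternatively, his predecessor may leave first, on reaching a patience $s$ that maximizes $U(\cdot,\sigma)$. Revealing $s$ to the deviating customer can only help him. The Poisson arrivals after the predecessor, and the draw of $s$, are independent of the residual time that the predecessor faced. So the remaining service time is distributed as $R^\sigma-s$ given $R^\sigma>s$. The deviating customer now has $n$ others ahead, and his continuation value is
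\[
\sup_{s'\ge s}\frac{U(s',\sigma)-U(s,\sigma)}{\Pp(R^\sigma>s)}=0 .
\]

In both cases he gains nothing for the time he has waited, so balking is optimal. The profile is therefore an equilibrium.\qed

\end{document}
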